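# Sampling Versus List Decoding: The Sharp Constant for Reliable Binary Codes over the Gaussian Channel is π/16

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guruswami showed that the error probability of $a$ independent posterior samples exceeds that of the best list of size $\ell$ by at most $\ell/ae$. We determine how far this bound can be lowered when the posterior comes from a reliable code. Fix a binary-input Gaussian channel, or a finite symmetric channel whose log-likelihood ratios are finite and nonlattice. For binary codes whose maximum-likelihood error probability tends to zero, the excess is at most $\pi(\ell-2)_+/16a+o(\ell/a)$, uniformly in $a$ and $\ell$. For each $\ell\geqslant4$, this is attained, along a sequence of values of $a$, by capacity-achieving polar codes with $o(N)$ extra unfrozen bits. On those codes, sampling from powers of the posterior does not lower the leading term, even if each sample has its own temperature.

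## I. Introduction

The *successive cancellation sampling* (SCS) decoder of Wang and Guruswami [1] is a list decoder for polar codes [2] in which $a$ agents independently draw codewords from the posterior. Write $S_a$ for the probability that all agents miss the transmitted codeword, and $P_\ell$ for the least error probability of a decoder with list size $\ell$. By [1, Theorem 1],
$$S_a-P_\ell\leqslant \frac{\ell}{ae},$$
and hand-made posteriors show that $1/e$ cannot be replaced. That paper suggests two ways to do better. Actual codes may produce kinder posteriors, which it explores by postulating geometric and zeta laws [1, Section IV]. Agents may also use different temperatures, the benefit of which it leaves undetermined [1, Section V].

Other work does not settle either question. A single agent is the stochastic likelihood decoder [3], whose tempered versions are studied in [4]–[6]. Miyamoto and Yang [7] obtain error exponents for lists of samples, but exponents do not see constant factors. Mondelli, Hassani, and Urbanke [8, Theorem 1] use a correlation inequality to compare different list sizes on linear codes of large distance, but do not consider sampling.

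We ask what happens when the only assumption on the code is that it is reliable. Two restrictions on the posterior then emerge. The expected number of runners-up of mass above $x$ cannot grow locally faster than $x^{-1/2}$ as $x$ decreases, and this number fluctuates at least as much as a Poisson variable. Together they determine the constant.

Call a binary-input memoryless channel *admissible* if it is

- the additive Gaussian channel, at any signal-to-noise ratio, or
- a symmetric channel with finitely many outputs, positive transition probabilities, and two nonzero log-likelihood ratios (LLRs) whose quotient is irrational.

Codes need not be linear, and codewords are equally likely.

**Theorem 1.** *For every admissible channel and every $\eta>0$ there is a $\delta>0$ with the following property. Every binary code with $P_1\leqslant\delta$ satisfies, for all positive integers $a$ and $\ell$,*
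$$S_a-P_\ell\leqslant\frac{\pi}{16}\cdot\frac{(\ell-2)_+}{a}+\frac{\eta\ell}{a}.$$

An agent with *inverse temperature* $\beta\in(0,\infty]$ samples from the normalized $\beta$th power of the posterior. Let $S_a^*\leqslant S_a$ be the infimum of the error probability over all assignments of temperatures to $a$ agents. The assignment may depend on the channel output.

**Theorem 2.** *Fix an admissible channel and $\ell\geqslant4$. There are a sequence of polar codes, with the frozen sets of Section IV, and a sequence $a\to\infty$ such that the rate tends to capacity, $P_1\to0$, and*
$$S_a^*-P_\ell\geqslant\Bigl(\frac{\pi}{16}-o(1)\Bigr)\frac{\ell-2}{a}.$$

So for reliable codes over these channels, $1/e\approx0.368$ can be lowered to $\pi/16\approx0.196$ and no further, with or without temperatures.

**Organization:** Section II rewrites the gap in terms of the runners-up. Section III proves Theorem 1. Section IV proves Theorem 2. Section V gives a condition under which temperatures do help.

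## II. Counting the Runners-Up

### A. Channels and agents

Let $X$ be the transmitted codeword, $Y$ the output of the channel $W$, and $f$ the posterior pmf. Given $X=b$, the LLRs
$$L_i:=\ln\frac{W(Y_i\mid b_i)}{W(Y_i\mid 1-b_i)}$$
are iid copies of a variable $L$ whose law does not depend on $b$. For a codeword $c$,
$$t_c:=\ln\frac{f(b)}{f(c)}=\sum_{i:\,c_i\ne b_i}L_i .$$
The tilted mean $\mu(\alpha):=\mathbb E[Le^{-\alpha L}]/\mathbb E[e^{-\alpha L}]$ is strictly decreasing, and channel symmetry gives $\mu(1/2)=0$. For the Gaussian channel, $L\sim\mathcal N(v/2,v)$ for some $v>0$, and $\mu(\alpha)=v(1/2-\alpha)$.

Write $f_\beta$ for the pmf proportional to $f^\beta$. This is the law analyzed in [1, Section V-B]. An ordinary agent samples from it if the channel LLRs are multiplied by $\beta$. Tempering each bit decision, as proposed in [1, Section V-A], gives a different law in general, because the normalizers depend on the prefix (cf. [9]). Our statements concern $f_\beta$. Like [1, Theorem 1], they disregard running time.

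### B. The gap as a function of the posterior

Sort the masses as $f(1)\geqslant f(2)\geqslant\dotsb$, so that
$$S_a=\mathbb E\sum_kf(k)(1-f(k))^a,\qquad P_\ell=\mathbb E\sum_{k>\ell}f(k).$$
In particular $S_1\leqslant\mathbb E[1-f(1)^2]\leqslant2P_1$.

Put $n:=\ell-1$. For a finite multiset $x$ of positive numbers $x_1\geqslant x_2\geqslant\dotsb$, define
$$G(x):=\sum_jx_je^{-x_j}-\sum_{j>n}x_j .$$
Since $af(1)(1-f(1))^{a-1}\leqslant1$,
$$a(S_a-P_\ell)\leqslant P_1+\mathbb E\,G\bigl(af(2),af(3),\dots\bigr).\tag{1}$$

A *threshold* is a random variable $\Theta$ with values in a compact subset of $(0,\infty)$. Define
$$\Psi_\Theta(z):=ze^{-z}-\mathbb E\min(z,\Theta),\qquad g_p(k):=pk-(k-n)_+ .$$
Note that $\Psi_\Theta(z)<0$ for all sufficiently small and all sufficiently large $z$. Let $J_\tau$ count the entries of $x$ above $\tau$, and let $p(\tau):=\operatorname{Prob}(\Theta>\tau)$. Then $\sum_{j>n}x_j=\int(J_\tau-n)_+\,d\tau$ and $\sum_j\mathbb E\min(x_j,\Theta)=\int p(\tau)J_\tau\,d\tau$. Hence
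$$G(x)=\sum_j\Psi_\Theta(x_j)+\int_0^\infty g_{p(\tau)}(J_\tau)\,d\tau.\tag{2}$$
If $\Theta$ is a constant $\theta$, the integral is at most $n\theta$. Taking $\theta=1$ gives
$$G(x)\leqslant n-\sum_jm(x_j),\qquad m(z):=\min(z,1)-ze^{-z}>0.\tag{3}$$
The definition of $G$ and (3) also give, for $r\geqslant1$,
$$G(x\cup x')\leqslant G(x)+G(x'),\qquad G(rx)\leqslant rG(x)\leqslant G(x)+(r-1)n.\tag{4}$$

### C. Where does π/16 come from?

Throughout, $\xi_1<\xi_2<\dotsb$ are the points of a rate-one Poisson process on $(0,\infty)$. Consider $x_j=A^2/\xi_j^2$, a process familiar from the random energy model [10]. For $n\geqslant2$,
$$\mathbb E\,G(x)=\frac{A\sqrt\pi}{2}-\frac{A^2}{n-1},$$
whose maximum over $A$ is $\pi(n-1)/16$. This calculation is only motivation. The next two sections show that reliable codes do no worse and that some do this badly.

## III. How Good is SCS on a Reliable Code?

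We bound the sum and the integral in (2) separately.

### A. One competitor at a time

For $0<\alpha<1$, substituting $z=e^{-s}$ gives
$$\int_{-\infty}^\infty e^{\alpha s}\,\Psi_\Theta(e^{-s})\,ds=\frac{\alpha\Gamma(2-\alpha)-\mathbb E\,\Theta^{1-\alpha}}{\alpha(1-\alpha)}.\tag{5}$$
Say that $\Theta$ is *safe up to* $\bar\alpha$ if (5) is nonpositive for all $0<\alpha\leqslant\bar\alpha$.

**Lemma 3.** *A constant threshold $\eta\leqslant1/2$ is safe up to $\eta$. A threshold with $\mathbb E\sqrt\Theta\geqslant\sqrt\pi/4$ is safe up to $1/2$.*

*Proof.* For the first claim, $\alpha\Gamma(2-\alpha)\leqslant\eta\leqslant\eta^{1-\alpha}$.

For the second, Jensen's inequality gives $\mathbb E\,\Theta^{1-\alpha}\geqslant(\pi/16)^{1-\alpha}$. The function
$$\ln\alpha+\ln\Gamma(2-\alpha)+(1-\alpha)\ln(16/\pi)$$
vanishes at $\alpha=1/2$, so it suffices to show that it increases on $(0,1/2]$. The standard bound $(\ln\Gamma)'(y)<\ln y-1/(2y)$ gives $(\ln\Gamma)'(2-\alpha)<3/4-\alpha$. So the derivative exceeds $1/\alpha+\alpha-3/4-\ln(16/\pi)>2.5-0.75-1.63>0$. ∎

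The next lemma applies a safe threshold to a competitor at Hamming distance $w$. The cutoff $\chi$ will discard outputs on which the decoder is unsure. We need the lemma for an arbitrary slowly varying cutoff, because the discarded outputs may carry almost all of the competitor's contribution.

**Lemma 4.** *Fix an admissible channel, $\eta>0$, $0<\bar\alpha\leqslant1/2$, and a threshold $\Theta$ that is safe up to $\bar\alpha$. There is an $M$ with the following property. Let $w\geqslant M$, $T\geqslant w\mu(\bar\alpha)$, and $s:=L_1+\dots+L_w-T$. Let $\chi=\chi(L_1,\dots,L_w)\in[0,1]$ be $(1/M)$-Lipschitz for the norm $\|\cdot\|_1$. Then*
$$\mathbb E\bigl[\chi\,\Psi_\Theta(e^{-s})\bigr]\leqslant\eta\,\mathbb E\bigl[\mathbf 1_{\chi>0}\,m(e^{-s})\bigr].$$

In both proofs we abbreviate $\Psi=\Psi_\Theta(e^{-s})$ and $m=m(e^{-s})$. We assume a sequence of counterexamples with $M\to\infty$ and pass to subsequences freely.

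*Proof for the Gaussian channel.* The differences between the $L_i$ and their average are independent of $s$. By conditioning on them, we may assume that $\chi$ is a $(1/M)$-Lipschitz function of $s$ alone.

Choose $R$ so that $\Psi<0$ outside $[-R,R]$. The density of $s$ is proportional to
$$\varphi(s):=\exp\Bigl(\alpha(s+R)-\frac{s^2}{2vw}\Bigr),\qquad\alpha:=\frac12-\frac T{vw}\leqslant\bar\alpha .$$
Put $H:=\chi\Psi-\eta\mathbf 1_{\chi>0}m$. The counterexamples have $\int\varphi H>0$. Assume that $\alpha\to\alpha^*\in[-\infty,\bar\alpha]$ and that $\chi$ tends to a constant $\chi^*$ locally uniformly.

If $\chi^*=0$, then eventually $H\leqslant0$ everywhere, because $m$ is bounded away from zero on $[-R,R]$. So $\chi^*>0$, and $H\to\chi^*\Psi-\eta m$ pointwise. Since $\varphi H\leqslant e^R\mathbf 1_{[-R,R]}$, Fatou's lemma gives
$$\limsup\int\varphi H\leqslant\int e^{\alpha^*(s+R)}(\chi^*\Psi-\eta m)\,ds .$$
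When $\alpha^*=-\infty$, the exponential is read as $\infty$ for $s<-R$ and as $0$ for $s>-R$.

If $\alpha^*\leqslant0$, the right side is $-\infty$, because $m\to1$ as $s\to-\infty$. If $\alpha^*>0$, it is negative by safety. Both are contradictions. ∎

*Proof for finite channels.* Let $q$ be the pmf of $L$, and let $P$ be the empirical distribution of $L_1,\dots,L_w$. Put $Z:=\mathbb E[\mathbf 1_{\chi>0}m]$, which is positive in a counterexample. Let $\nu$ be the law of $(s,P)$ weighted by $\chi/Z$.

We have $\int m\,d\nu\leqslant1$, so we may assume that $\nu$ converges vaguely to some $\nu^*$. The positive part of $\Psi$ has compact support, so
$$\int m\,d\nu^*\leqslant1,\qquad\int\Psi\,d\nu^*\geqslant\eta.\tag{6}$$

For a continuous, compactly supported $F$ and a value $l$ of $L$,
$$\int F(s-l,P)\frac{P(l)}{q(l)}\,d\nu=\frac1{Zw}\sum_{i=1}^w\mathbb E\bigl[\chi F(s-L_i,P)\bigm|L_i=l\bigr].\tag{7}$$
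Changing $L_i$ from $l$ to $l'$ preserves $s-L_i$ and moves $\chi$ and $P$ by $o(1)$. So it changes $\chi F$ by $o(1)$. There is no change unless $s$ lies in a fixed bounded interval and $\chi>0$ for one of the two values. That event has probability $O(Z)$, since $m$ is bounded away from zero on bounded intervals and $q(l),q(l')>0$. Therefore the limit of (7) does not depend on $l$.

Disintegrate $\nu^*$ over $P$ into measures $\nu_P$ on $\mathbb R$ with $\int m\,d\nu_P=1$. For almost every $P$, the measures
$$\frac{P(l)}{q(l)}\,\nu_P(\,\cdot+l)$$
coincide for all $l$. Hence every $P(l)$ is positive, and translation by $l-l'$ multiplies $\nu_P$ by a positive constant. By admissibility these translations generate a dense subgroup of $\mathbb R$. By continuity, every translation multiplies $\nu_P$ by a constant. So for some real $\alpha$,
$$\nu_P(ds)\propto e^{\alpha s}\,ds,\qquad P(l)\propto q(l)e^{-\alpha l}.$$

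Before the limit, $P$ has mean $(T+s)/w\geqslant\mu(\bar\alpha)+s/w$. After the limit it has mean $\mu(\alpha)$, so $\alpha\leqslant\bar\alpha$. Finiteness of $\int m\,d\nu_P$ forces $\alpha>0$. Safety now gives $\int\Psi\,d\nu_P\leqslant0$ for almost every $P$, contradicting (6). ∎

### B. Many competitors at once

Let $\operatorname{Po}(\lambda)$ denote a Poisson variable of mean $\lambda$, and put
$$g_p^*:=\sup_{\lambda\geqslant0}\mathbb E\,g_p(\operatorname{Po}(\lambda))\in[0,n].$$
Harris's inequality [11] states that bounded increasing functions of independent real variables are nonnegatively correlated. Its use for competing codewords follows [8]. The fact that such correlation spreads out a sum is also known [12]. We need a version that tolerates a cutoff.

**Lemma 5.** *Fix $n\geqslant1$, $p\in[0,1]$, and $\eta>0$. The following holds for all small enough $\delta$. Let $J$ count how many of finitely many events occur, where each event is increasing in a common family of independent variables and has probability at most $\delta$. If $\chi\in[0,1]$ and $\operatorname{Prob}(\chi<1)\leqslant\delta$, then*
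$$\mathbb E[\chi\,g_p(J)]\leqslant g_p^*+\eta .$$

*Proof.* We have $g_p(k)=\min(k,n)-(1-p)k$. The case $p=1$ is trivial because $g_1^*=n$, so let $p<1$.

Fix a small $\gamma$ and let $\delta\leqslant\gamma/2$. Greedily split the events into $r$ blocks so that the union of each block has probability at most $2\gamma$ and, except for the last block, at least $\gamma$. Then $\mathbb E[\chi J]\geqslant(r-1)\gamma/2$. So $\mathbb E[\chi g_p(J)]\leqslant0$ unless
$$r\leqslant r_0:=1+\frac{2n}{(1-p)\gamma},$$
which we now assume.

Let $B_j$ be the count in block $j$, capped at $n$, and let $V_j:=B_1+\dots+B_j$. Then $V_r\leqslant J$ and $\min(V_r,n)=\min(J,n)$, so $g_p(J)\leqslant g_p(V_r)$. Since $|g_p(V_r)|\leqslant nr_0$,
$$\mathbb E[\chi g_p(J)]\leqslant\mathbb E\,g_p(V_r)+\delta nr_0 .$$
Put $\lambda_j:=\mathbb EB_j\leqslant2\gamma n$ and $\lambda:=\sum_j\lambda_j$. We may assume $\lambda\leqslant n/(1-p)$, as otherwise $\mathbb E\,g_p(V_r)<0$.

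We replace the $B_j$ by independent Poisson variables, one at a time. Let $h(k):=\mathbb E\,g_p(k+\operatorname{Po}(\lambda_{j+1}+\dots+\lambda_r))$. Its increments $h'(k):=h(k+1)-h(k)$ are nonincreasing and lie in $[p-1,p]$. By concavity and Harris's inequality,
$$\mathbb E\,h(V_j)\leqslant\mathbb E\,h(V_{j-1})+\mathbb E[B_jh'(V_{j-1})]\leqslant\mathbb E\,h(V_{j-1})+\lambda_j\,\mathbb E\,h'(V_{j-1}).$$
On the other hand, $h(k+i)\geqslant h(k)+ih'(k)-(i-1)_+$ for integers $i\geqslant0$, and $\mathbb E(\operatorname{Po}(\lambda_j)-1)_+\leqslant\lambda_j^2/2$. Hence
$$\mathbb E\,h(V_j)\leqslant\mathbb E\,h\bigl(V_{j-1}+\operatorname{Po}(\lambda_j)\bigr)+\lambda_j^2/2 .$$
Telescoping over $j$ gives
$$\mathbb E\,g_p(V_r)\leqslant g_p^*+\gamma n\lambda\leqslant g_p^*+\frac{\gamma n^2}{1-p}.$$
Choose $\gamma$ small and then $\delta$ small. ∎

**Lemma 6.** *For every $n\geqslant1$ and $\eta>0$ there is a threshold with*
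$$\mathbb E\sqrt\Theta\geqslant\frac{\sqrt\pi}4,\qquad\int_0^\infty g^*_{p(\tau)}\,d\tau\leqslant\frac\pi{16}(n-1)+\eta .$$

*Proof.* The derivative of $\mathbb E\,g_p(\operatorname{Po}(\lambda))$ in $\lambda$ is $p-\operatorname{Prob}(\xi_n<\lambda)$. So if $p=\operatorname{Prob}(\xi_n<\lambda)$, the supremum is attained at $\lambda$, and
$$g_p^*=n\operatorname{Prob}(\operatorname{Po}(\lambda)\geqslant n+1)=\mathbb E[\xi_n\mathbf 1_{\xi_n<\lambda}].\tag{8}$$

Let $A:=(n-1)\sqrt\pi/4+\eta$. Then $\mathbb E[A/\xi_n]=A/(n-1)>\sqrt\pi/4$, the expectation being infinite when $n=1$. So there is a finite $\theta$ for which $\Theta':=\min(A^2/\xi_n^2,\theta)$ has $\mathbb E\sqrt{\Theta'}=\sqrt\pi/4$. By (8) and $g_0^*=0$, the integral associated with $\Theta'$ is
$$\int_0^\infty\mathbb E[\xi_n\mathbf 1_{\Theta'>\tau}]\,d\tau=\mathbb E[\xi_n\Theta']\leqslant A\,\mathbb E\sqrt{\Theta'}\leqslant\frac\pi{16}(n-1)+\frac\eta2 .$$
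Passing to $\Theta:=\max(\Theta',\eta/2n)$ adds at most $\eta/2$. ∎

### C. Proof of Theorem 1

The case $a=1$ follows from $S_1\leqslant2P_1$. The case $\ell=1$ follows from (1) and (3). So let $a\geqslant2$, $n\geqslant1$, and $\eta<1/2$.

Since $\mathbb E[1-f(X)]=S_1\leqslant2\delta$, all but a fraction $2\sqrt\delta$ of the codewords $b$ satisfy
$$\mathbb E[1-f(b)\mid X=b]\leqslant\rho:=\sqrt\delta .$$
By (3), the other codewords contribute at most $2n\sqrt\delta$ to (1). From now on we condition on $X=b$ for a codeword satisfying this inequality. The notation $o(1)$ refers to $\delta\to0$ and is uniform in the code, $b$, $a$, and $\ell$.

Let $w_c$ be the distance from $b$ to $c\ne b$. We have $\rho\geqslant\frac12\operatorname{Prob}(t_c<0)\geqslant\frac12\operatorname{Prob}(L<0)^{w_c}$, so $\min_cw_c\to\infty$.

*The cutoff.* Define
$$U:=\tfrac14\ln\tfrac1\rho,\qquad u:=-\ln(1-f(b)),\qquad\chi:=\min\bigl(1,(u/U-1)_+\bigr).$$
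Markov's inequality gives $\operatorname{Prob}(\chi<1)\leqslant\sqrt\rho$. From $u=\ln\bigl(1+1/\sum_{c\ne b}e^{-t_c}\bigr)$ we get $0\leqslant\partial u/\partial L_i\leqslant1$. So $\chi$ is $(1/U)$-Lipschitz for $\|\cdot\|_1$.

Put $T:=\ln\bigl(a(1-\rho^{1/4})\bigr)$, which is nonnegative for small $\delta$, and put $z_c:=e^{T-t_c}$ for $c\ne b$. When $\chi>0$ we have $f(b)>1-\rho^{1/4}$, so $b$ is the most likely codeword. The multiset $x$ in (1) is then $rz$ with $1\leqslant r\leqslant1+o(1)$, and (4) gives $G(x)\leqslant G(z)+o(1)n$.

On $\{\chi>0\}$, split $G(z)$ into the portions $(1-\eta)\chi$ and $1-(1-\eta)\chi\geqslant\eta$, and apply (3) to the second. On $\{\chi=0\}$, use $G(x)\leqslant n$. This yields
$$\mathbb E\,G(x)\leqslant(1-\eta)\,\mathbb E[\chi G(z)]-\eta\sum_{c\ne b}\mathbb E[\mathbf 1_{\chi>0}\,m(z_c)]+(\eta+o(1))n.\tag{9}$$

*The sum.* Call $c$ *near* if $T\geqslant w_c\mu(\eta)$, and *far* otherwise. By (4) we may apply (2) to the two groups separately, with the following thresholds.

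- Near codewords use the constant $\eta$. Their integral in (2) is at most $n\eta$.
- Far codewords use the constant $\pi/16$ if $n\geqslant1/\eta$, and the threshold of Lemma 6 otherwise.

For fixed $\eta$, only finitely many thresholds occur.

For each $c$, condition on the LLRs at the positions where $c$ agrees with $b$, and apply Lemmas 3 and 4. We use $\bar\alpha=\eta$ for near codewords. We use $\bar\alpha=1/2$ for far ones, which is allowed because $T\geqslant0=w_c\mu(1/2)$. For small $\delta$, every term $\mathbb E[\chi\Psi_\Theta(z_c)]$ is then absorbed by the corresponding negative term of (9). What remains is
$$\mathbb E\,G(x)\leqslant(1-\eta)\int_0^\infty\mathbb E\bigl[\chi\,g_{p(\tau)}(J_\tau)\bigr]\,d\tau+(2\eta+o(1))n,\tag{10}$$
where $J_\tau$ counts the far codewords with $z_c>\tau$ and $p(\tau)$ refers to their threshold.

*The integral.* If $n\geqslant1/\eta$, the integral is at most $\pi n/16\leqslant\pi(n-1)/16+\eta n$.

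Otherwise, fix one of the finitely many remaining $n$, and fix $\tau>0$. The events $\{z_c>\tau\}$ are increasing in $-L_1,\dots,-L_N$. For far $c$,
$$\operatorname{Prob}(z_c>\tau)\leqslant\operatorname{Prob}\bigl(t_c<w_c\mu(\eta)-\ln\tau\bigr)=o(1)$$
by the law of large numbers, since $\mu(\eta)<\mathbb EL$. Lemma 5 bounds the integrand of (10) by $g^*_{p(\tau)}+o(1)$. The integrand is always at most $n$, and it is nonpositive beyond the range of $\Theta$. Fatou's lemma, applied along any sequence of instances with $\delta\to0$, and Lemma 6 now bound the integral by $\pi(n-1)/16+\eta+o(1)$.

In both cases $\mathbb E\,G(x)\leqslant\pi(n-1)/16+(3\eta+o(1))n$. Substituting into (1) and rescaling $\eta$ proves Theorem 1. ∎

## IV. Can π/16 Be Lowered?

Our code has two parts. A direct sum of repetition codes produces the process of Section II-C. A capacity-achieving part makes warm agents useless.

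### A. The code

Let $D$ be a power of two, and let $\Lambda$ be a sum of $D$ independent copies of $L$. As $D\to\infty$,
$$\frac{\operatorname{Prob}(\Lambda\leqslant t)}{\operatorname{Prob}(\Lambda\leqslant0)}\to e^{t/2}\quad\text{for every }t\in\mathbb R.\tag{11}$$
To see this, tilt $L$ by $e^{-L/2}$. The tilted law is centered and nonlattice, with some variance $\sigma^2$, and
$$\operatorname{Prob}(\Lambda\leqslant t)=(\mathbb Ee^{-L/2})^D\,\widetilde{\mathbb E}[e^{\Lambda/2}\mathbf 1_{\Lambda\leqslant t}].$$
Stone's local limit theorem [13] states that, for fixed $r>0$ and uniformly in $y$, the tilted probability of $\Lambda\in(y,y+r]$ is $\bigl(re^{-y^2/2\sigma^2D}+o(1)\bigr)/\sqrt{2\pi\sigma^2D}$. By Riemann sums, the last expectation is asymptotic to $2e^{t/2}/\sqrt{2\pi\sigma^2D}$. This proves (11).

Fix a small $\varepsilon_0>0$. For each large $D$, choose a power of two $K$ with $K\operatorname{Prob}(\Lambda\leqslant0)\in[\varepsilon_0,2\varepsilon_0)$. Pass to a subsequence along which this product converges, say to $\varepsilon$.

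Take the polar transform $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\log_2N}$ of length $N:=KD$. Our information set consists of the indices with Bhattacharyya parameter at most $N^{-2}$, together with the last $K$ indices. Frozen bits are zero.

The fraction of indices of the first kind tends to the capacity $C$ [2], [14]. Since $K/N\to0$, the rate tends to $C$. The error probability of successive cancellation is at most the sum of the Bhattacharyya parameters of the decoded information bits [2]. So the first $N-K$ message bits can be decoded with error probability at most $1/N$.

The last $K$ rows of the transform span $\{(y,y,\dots,y):y\in\mathbb F_2^K\}$, a direct sum of $K$ repetition codes. Their LLRs, oriented toward the transmitted bits, are independent copies of $\Lambda$. Sort them as $\Lambda_1\leqslant\dots\leqslant\Lambda_K$. By (11) and the Poisson approximation to the multinomial law,
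$$\bigl(\varepsilon e^{\Lambda_j/2}\bigr)_{j\leqslant\ell}\to(\xi_j)_{j\leqslant\ell}\quad\text{in distribution}.\tag{12}$$
A union bound gives $\limsup P_1\leqslant\varepsilon$.

### B. Lists do well

**Lemma 7.** *For $\ell\geqslant4$,*
$$\limsup_{D\to\infty}P_\ell\leqslant\frac{\varepsilon^2}{\ell-2}+O(\varepsilon^{9/4}).$$

*Proof.* Decode the first $N-K$ bits and list their $\ell$ most likely completions. If the first step succeeds, the list can fail only when at least $\ell$ nonempty sets $I$ have $\sum_{j\in I}\Lambda_j\leqslant0$.

Suppose that $\Lambda_1+\Lambda_2+\Lambda_3>0$. Then each such set is $\{1\}$, $\{2\}$, or of the form $\{1,j\}$. If $\Lambda_2\leqslant0$, only $\{1\}$, $\{2\}$, and $\{1,2\}$ qualify, which is fewer than $\ell$. If $\Lambda_2>0$, failure requires $\Lambda_1+\Lambda_\ell\leqslant0$. By (12),
$$\limsup P_\ell\leqslant\operatorname{Prob}(\xi_1\xi_\ell\leqslant\varepsilon^2)+\operatorname{Prob}(\xi_1\xi_2\xi_3\leqslant\varepsilon^3).$$

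Given $\xi_\ell$, the point $\xi_1$ is the least of $\ell-1$ uniform points in $[0,\xi_\ell]$. So the first term is at most $(\ell-1)\varepsilon^2\,\mathbb E\,\xi_\ell^{-2}=\varepsilon^2/(\ell-2)$.

The product $\xi_1\xi_2\xi_3$ is at least the product of the first three interarrival times. Markov's inequality with exponent $-3/4$ bounds the second term by $\Gamma(1/4)^3\varepsilon^{9/4}$. ∎

### C. Warm agents get lost

For random codes, the failure of warm decoders near capacity is classical [15, Chapter 6]. We prove it for our code using linearity.

**Lemma 8.** *For every fixed $\beta\in(0,1)$, we have $\sup_{\beta'\leqslant\beta}f_{\beta'}(X)\to0$ in probability as $D\to\infty$.*

*Proof.* Condition on the magnitudes $|L_i|$. Let $E\in\mathbb F_2^N$ be the error pattern of the hard decisions, with ties broken by fair coins. Let $\mathsf Q_\beta$ be the product of Bernoulli laws with parameters $1/(1+e^{\beta|L_i|})$. Then $E\sim\mathsf Q_1$, and, writing $\mathcal C$ for the code,
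$$f_\beta(X)=\frac{\mathsf Q_\beta(E)}{\mathsf Q_\beta(E+\mathcal C)}.$$

Let $\bar{\mathsf Q}_\beta$ be the induced law on the group $\mathcal G:=\mathbb F_2^N/\mathcal C$. The law $\mathsf Q_\beta$ arises from $\mathsf Q_1$ by independent flips of probability at most $1/2$. Thus $\bar{\mathsf Q}_\beta=\bar{\mathsf Q}_1*\kappa$ for a pmf $\kappa$ with nonnegative Fourier coefficients.

Let $\mathcal B$ be the set of cosets on which $\bar{\mathsf Q}_\beta<1/(N|\mathcal G|)$, and let $h:=\bar{\mathsf Q}_1\mathbf 1_{\mathcal B}$. Keeping only the trivial character in Parseval's identity gives
$$\frac{\bar{\mathsf Q}_1(\mathcal B)^2}{|\mathcal G|}\leqslant\langle h,h*\kappa\rangle\leqslant\langle h,\bar{\mathsf Q}_\beta\rangle\leqslant\frac{\bar{\mathsf Q}_1(\mathcal B)}{N|\mathcal G|}.$$
So with probability at least $1-1/N$ we have $f_\beta(X)\leqslant N|\mathcal G|\,\mathsf Q_\beta(E)$.

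Now remove the conditioning. By the law of large numbers, $-\frac1N\log_2\mathsf Q_\beta(E)$ tends in probability to $H_\beta:=\mathbb E\log_2(1+e^{-\beta L})$. The difference $H_\beta-H_1$ is an average of binary divergences and is strictly positive. Also $H_1=1-C$ and $|\mathcal G|=2^{N(1-C)+o(N)}$. Hence $f_\beta(X)\leqslant2^{-\Omega(N)}$ with probability tending to one.

For $\beta'\leqslant\beta$, the inequality $e^{t_c}\geqslant f(X)$ gives $e^{-\beta't_c}\geqslant f(X)e^{-\beta t_c}$. Summing over $c$ yields
$$f_{\beta'}(X)\leqslant f_\beta(X)/f(X).$$
Fano's inequality for the first $N-K$ bits gives $\mathbb E[-\log_2f(X)]\leqslant K+2=o(N)$. So $f(X)\geqslant2^{-o(N)}$ with probability tending to one, and the lemma follows. ∎

### D. Proof of Theorem 2

Fix $a$ and $\beta<1$. Comparing $X$ with the codeword that flips the repetition block of $\Lambda_1$ gives
$$f_{\beta'}(X)\leqslant\min(1,e^{\beta\Lambda_1})\quad\text{for all }\beta'\geqslant\beta .$$
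Lemma 8 covers $\beta'\leqslant\beta$. The agents are independent given $Y$, so $S_a^*\geqslant\mathbb E\bigl(1-\sup_{\beta'}f_{\beta'}(X)\bigr)^a$. Apply (12) and then let $\beta\uparrow1$ to obtain
$$\liminf_{D\to\infty}S_a^*\geqslant\mathbb E\bigl(1-\xi_1^2/\varepsilon^2\bigr)_+^a\geqslant\varepsilon e^{-\varepsilon}\int_0^1(1-y^2)^a\,dy .$$
The integral is asymptotic to $\frac12\sqrt{\pi/a}$ as $a\to\infty$.

Choose $a:=\lceil\pi(\ell-2)^2/16\varepsilon^2\rceil$. By Lemma 7, as $\varepsilon\to0$,
$$\liminf_{D\to\infty}(S_a^*-P_\ell)\geqslant\frac{(2-o(1))\varepsilon^2}{\ell-2}-\frac{\varepsilon^2}{\ell-2}=\Bigl(\frac\pi{16}-o(1)\Bigr)\frac{\ell-2}a .$$
Let $\varepsilon_0\to0$, and for each $\varepsilon_0$ take $D$ large enough. The rates tend to $C$ and $P_1\to0$. ∎

## V. When Do Temperatures Help?

Theorem 2 depends on the failure of warm agents. If a single warm agent is reliable, two temperatures make the gap $o(\ell/a)$ as $a\to\infty$.

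**Proposition 9.** *Take any code and channel, an even $a$, and $0<\beta<1$. Suppose that one agent with inverse temperature $\beta$ errs with probability at most $\delta$. If half of the agents use $\beta$ and half use $1$, their error probability is at most*
$$P_\ell+\ell\Bigl(\frac4{\beta ea}\Bigr)^{1/\beta}+\frac{4\delta\ell}{ea}.$$

*Proof.* As in [1, Section III], it suffices to bound the mass missed among the $\ell$ most likely codewords. Let $Z:=\sum_kf(k)^\beta$. Since $f_\beta(X)\leqslant1/Z$, we have $\operatorname{Prob}(Z>2)\leqslant2\delta$.

When $Z>2$, the ordinary agents limit each of the $\ell$ terms to $\max_yye^{-ay/2}=2/ea$. When $Z\leqslant2$, the warm agents limit each term to $\max_yye^{-ay^\beta/4}=(4/\beta ea)^{1/\beta}$. ∎

## VI. Conclusion

For a fixed admissible channel and $\ell\geqslant4$, the largest possible limit of $a(S_a-P_\ell)$ along reliable binary codes is $\pi(\ell-2)/16$. Allowing temperatures leaves this value unchanged.

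Our proof gives no explicit $\delta(\eta)$, and we do not match the upper bound at $\ell=3$. We also do not claim that polar codes with the usual frozen set are extremal.

Lattice channels, including the binary symmetric channel, are not covered. No constant below $1/e$ holds uniformly over all channels, even for reliable codes: sending $\ell-1$ uncoded bits with crossover probability $1/a$ gives $P_1\to0$ and $a(S_a-P_\ell)\to(\ell-1)/e$ as $a\to\infty$.
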